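# Estimating the Optimal Value of High-Degree Complex Polynomials over Roots of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Li and Zhang approximated the maximum of a complex $d$-linear form in vectors of dimension $n$, over the $m$-th roots of unity or the unit circle, within a factor $O(n^{d/2-1})$. Later work improved this factor by logarithms. For every fixed $d$, we give a deterministic polynomial-time algorithm that estimates the optimal value within a factor $O(n^{d/2-d/288})$, with no assumption on the coefficients. The exponent is smaller than $d/2-1$ when $d\ge289$, and the saving grows linearly with $d$. The algorithm returns an upper bound on the optimal value; it does not return a feasible solution. The same estimate holds for homogeneous polynomials (square-free when $m$ is finite), and an analogous one holds for convex conjugate forms.

**Keywords:** polynomial optimization, complex tensor, roots of unity, semidefinite relaxation, injective norm.

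**Mathematics Subject Classification:** 90C59, 90C22, 15A69, 90C26.

## 1 Introduction

Maximizing a multilinear form over unimodular variables is a basic problem in polynomial optimization. Its real version is the problem of beating a random assignment on weighted linear equations modulo 2, and its complex versions occur in signal processing. Jiang, Li and Zhang [6, Theorems 3.4 and 3.6] gave a randomized algorithm with ratio $\Omega((n_1\cdots n_{d-2})^{-1/2})$ for a $d$-linear form with dimensions $n_1\le\dots\le n_d$. They transferred it by polarization to homogeneous polynomials and conjugate forms.

Fu, Jiang and Li [4] replaced each $n_k$ in this ratio by $n_k/\ln n_k$, extending a result of Khot and Naor [7] for real cubic forms. Hsieh, Kothari, Pesenti and Trevisan [5] obtained deterministic upper bounds over the real hypercube, within $O(\sqrt{n/\log n})$ for cubic forms and $O(n^{d/2-1})$ for $d$-linear forms. See [3] for the sphere. Up to logarithms, all these guarantees for general forms lose a factor $\sqrt n$ for each additional degree.

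In this paper we show that the rate $\sqrt n$ can be beaten for estimating the optimal value. We compute an upper bound that exceeds it by a factor of at most

$$O\big((n_1n_2\cdots n_d)^{1/2-1/288}\big).$$

The result has two limitations. For equal dimensions it improves on the bounds above only when $d\ge289$. Also, its analysis is not constructive, so it does not improve the ratio of [4] for finding a solution.

One ingredient is the multiplicativity of the Euclidean injective norm on conjugate pairs, established recently in [1]. This principle yields Euclidean unit vectors. They may be concentrated on a few coordinates, and their large entries cannot simply be discarded, because these may cancel the contribution of the small entries. Our contribution is a relaxation that overcomes this difficulty. We decompose the variables one mode at a time. Whenever a large entry occurs, we fix its index and decompose the later variables in norms adapted to the resulting slice of the tensor. There are only polynomially many slices, so one semidefinite program can contain all the decompositions.

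The other tools are known. They are the moment relaxation of Lasserre [8], reweighting by sums of squares as in [2], a tensor-train factorization [10], and the operator Hilbert space norm of Pisier [11].

## 2 Models, notations, and organization

Let $\mathbf\Omega_m$ be the set of $m$-th roots of unity, where $m\ge3$. Let $\mathbf\Omega_\infty$ be the unit circle and $\mathbb D$ the closed unit disc. For a tensor $\mathcal F\in\mathbb C^{n_1\times\cdots\times n_d}$ with multilinear form $L$, and $3\le m\le\infty$, our main model is

$$(L_m)\qquad \max\ \operatorname{Re}L(x^1,\dots,x^d)\quad\text{s.t. } x^k\in\mathbf\Omega_m^{n_k},\ k=1,\dots,d.$$

The models $(H_m)$ and $(C_m)$ are defined in Sections 4 and 5. We write $v(P)$ for the optimal value of a problem $(P)$, and $\underline v(P)$ for the corresponding minimum.

The order $d$ is fixed, inputs have rational real and imaginary parts, and $N=n_1\cdots n_d$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $d$. The symbol $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Negative powers of a positive semidefinite matrix are taken on its range.

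**Definition 2.1** *A maximization problem $(P)$ admits a polynomial-time estimate with ratio $\tau$ if a number $U$ with $\tau U\le v(P)\le U$ can be computed in deterministic polynomial time.*

Table 1 summarizes the results. The earlier ratios come from algorithms that also find a solution, and some of them need further hypotheses.

**Table 1: Organization of the paper and the estimation ratios, up to constants**

| Section | Model | Earlier ratio [4, 6], up to logarithms | This paper |
|---|---|---|---|
| 3 | $(L_m)$ | $(n_1\cdots n_{d-2})^{-1/2}$ | $N^{-1/2+1/288}$ |
| 4 | $(H_m)$, square-free if $m<\infty$ | $n^{-d/2+1}$ | $n^{-d/2+d/288}$ |
| 5 | $(C_m)$, convex of degree $2d$ | $n^{-d+1}$ | $n^{-d+d/144}$ |

## 3 Complex multilinear form optimization

Most of this section concerns a real tensor $T\ne0$; we return to $(L_m)$ in Section 3.4. We identify $T$ with its multilinear form and put

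$$v(T)=\max\{T(x^1,\dots,x^d):x^k\in\{-1,1\}^{n_k}\}.$$

The mean square of a multilinear form at random signs is its squared Euclidean norm. Hence, if $R$ is obtained by contracting some modes $k$ of $T$ with vectors $a^k$, then

$$\|R\|\le v(T)\prod_k\|a^k\|_\infty.\tag{1}$$

In particular $\|T\|\le v(T)$.

### 3.1 Tuples of matrices

For a tuple $A=(A_1,\dots,A_n)$ of real matrices of one size, let $A(u)=\sum_iu_iA_i$ and

$$\|A\|_{\rm sp}=\max_{\|u\|\le1}\|A(u)\|_{\rm op},\qquad \|A\|_{\rm oh}^2=\max_{\substack{X,Y\succeq0\\ \|X\|,\|Y\|\le1}}\ \sum_i\|X^{1/2}A_iY^{1/2}\|^2 .$$

Both are norms, and neither increases when the $A_i$ are multiplied by numbers in $[0,1]$. We have

$$\|A\|_{\rm oh}^2=\Big\|\sum_iA_i\otimes A_i\Big\|_{\rm op}.\tag{2}$$

Indeed, the right side is the maximum of $\sum_i\operatorname{tr}(X^{\rm T}A_iYA_i^{\rm T})$ over all $X,Y$ of norm one. By the singular value decomposition, write $X=X_1X_2^{\rm T}$ and $Y=Y_1Y_2^{\rm T}$ with $\|X_jX_j^{\rm T}\|=\|Y_jY_j^{\rm T}\|=1$. The sum becomes $\sum_i\langle X_1^{\rm T}A_iY_1,X_2^{\rm T}A_iY_2\rangle$, and the Cauchy–Schwarz inequality gives (2). The same inequality shows that for symmetric $A_i$ both norms are at most $\|\sum_iA_i^2\|_{\rm op}^{1/2}$.

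The product $A^1\otimes\cdots\otimes A^r$ is the tuple of all matrices $A^1_{i_1}\otimes\cdots\otimes A^r_{i_r}$. We need two lemmas, whose proofs are in the appendix. The first is a form of the multiplicativity principle of [1]. The second is a variant of the interpolation between the minimal and maximal operator space structures on a Hilbert space [11].

**Lemma 3.1** *For any tuples $A^1,\dots,A^r$,*

$$\|A^1\otimes\cdots\otimes A^r\|_{\rm sp}\le\prod_{j=1}^r\big(2\|A^j\|_{\rm sp}\|A^j\|_{\rm oh}\big)^{1/2}.$$

**Lemma 3.2** *Let $A$ be a tuple of $n$ symmetric matrices with $\|A\|_{\rm oh}\le1$, and let $s>0$. There are a finite subset $\mathcal N$ of the unit ball of $\mathbb R^n$ and matrices $M_u\succeq0$ with $\sum_{u\in\mathcal N}M_u\preceq I$ such that the tuple $A'_i=A_i-s\sum_uu_iM_u$ satisfies*

$$\|A'\|_{\rm sp}\le2/s,\qquad\|A'\|_{\rm oh}\le\sqrt2 .$$

### 3.2 The relaxation

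Put $q_k=n_k^{1/96}$. A *history* is a word $h=h_1\cdots h_\ell$, with $0\le\ell\le d$ and $h_j\in\{\circ,*\}\cup\{1,\dots,n_j\}$. Its *pattern* is obtained by replacing each numerical letter by $\bullet$. We write $h_{<k}=h_1\cdots h_{k-1}$.

Let $T_h$ be the slice of $T$ in which index $j$ is fixed to $h_j$ whenever $h_j$ is a number. Flatten $T_h$ into a matrix whose rows are indexed by the modes marked $\circ$, and let $\rho_h$ be the Gram matrix of the rows. There is one row if no mode is marked $\circ$. Thus

$$\operatorname{tr}\rho_h=\|T_h\|^2,\qquad\rho_{h*}=\rho_h=\sum_i\rho_{hi},$$

and $\rho_h$ is the partial trace of $\rho_{h\circ}$ over its last mode.

For $h$ of length $k-1<d$ and $1\le i\le n_k$, define

$$\nu_{h,i}=\frac{\|T_{hi}\|}{\|T_h\|},\qquad\mu_{h,i}=1+\sqrt{n_k}\,\nu_{h,i},$$

$$B_{h,i}=\rho_{h\circ}^{1/4}(I\otimes e_i)\rho_h^{-1/4},\qquad D_{h,i}=\begin{pmatrix}0&B_{h,i}^{\rm T}\\B_{h,i}&0\end{pmatrix},\qquad Z_{h,i}=\frac{q_k}{\mu_{h,i}}D_{h,i}.$$

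We take $\nu_{h,i}=0$ if $T_h=0$. Let $\langle a,b\rangle_h=\sum_i\mu_{h,i}a_ib_i$, with norm $\|\cdot\|_h$. The next lemma is also proved in the appendix.

**Lemma 3.3** *For all vectors $\xi,y$ we have $\rho_{h\circ}^{1/4}(\xi\otimes y)=B_h(y)\rho_h^{1/4}\xi$. Moreover $\|B_h\|_{\rm oh}\le1$, and hence $\|D_h\|_{\rm oh}\le2$.*

Our variables are the vectors $x^k\in\mathbb R^{n_k}$ and, for each history $h$ of length less than $d$, a square matrix $W_h$ of the size of $D_{h,i}$. For $h$ of length $k-1$, define the polynomial vectors

$$z_h=\big(\operatorname{tr}W_h^{\rm T}Z_{h,i}W_h\big)_{i=1}^{n_k},\qquad y_h=x^k-z_h.$$

For $h$ of length $d$, let $g_h$ be the tensor obtained from $T_h$ by contracting each mode $k$ marked $\circ$ with $y_{h_{<k}}$. Consider the problem

$$\begin{array}{lll}(P_T)&\max&T(x^1,\dots,x^d)\\[2pt]
&\text{s.t.}&\|x^k\|^2\le1,\quad\|W_h\|^2\le1,\quad\|y_h\|^2\le4\quad\text{for all }k,h,\\[2pt]
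&&\displaystyle\sum_{h\text{ of pattern }\pi}\|g_h\|^2\le2\|T\|^2\prod_{k:\,\pi_k=\circ}q_k^{-2}\quad\text{for all }\pi\in\{\circ,*,\bullet\}^d.\end{array}$$

**Lemma 3.4** *It holds that $v(P_T)\ge v(T)/\sqrt N$.*

*Proof.* Let $x^k$ be optimal sign vectors divided by $\sqrt{n_k}$. Fix $h$ of length $k-1$. Since $\sum_i\nu_{h,i}^2\le1$, we have $\|x^k\|_h^2\le2$.

As $W_h$ ranges over the unit ball, $W_hW_h^{\rm T}$ ranges over the positive semidefinite matrices of trace at most one. So $z_h$ ranges over a compact convex set $\mathcal Z$ containing $0$. Choose $W_h$ so that $z_h$ is the point of $\mathcal Z$ nearest to $x^k$ in $\|\cdot\|_h$. Then $\|y_h\|^2\le\|y_h\|_h^2\le2$, and

$$q_k\|B_h(y_h)\|_{\rm op}=\max_{z\in\mathcal Z}\langle y_h,z\rangle_h=\langle y_h,z_h\rangle_h\le\tfrac14\|y_h+z_h\|_h^2\le\tfrac12.\tag{3}$$

It remains to check the last group of constraints. For any history $h$, put

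$$\xi_h=\bigotimes_{j:\,h_j=\circ}y_{h_{<j}},\qquad\Phi_h=\|T_h\|\;\xi_h^{\rm T}\rho_h^{1/2}\xi_h .$$

For the empty history, $\Phi_h=\|T\|^2$. For $h$ of length $k-1$,

$$\Phi_{h*}=\Phi_h,\qquad\Phi_{h\circ}\le q_k^{-2}\Phi_h,\qquad\sum_i\Phi_{hi}\le\Phi_h.$$

The second relation follows from Lemma 3.3 and (3). The third follows from operator concavity of the square root, which gives $\sum_i\nu_{h,i}\rho_{hi}^{1/2}\preceq\rho_h^{1/2}$. Finally, for $h$ of length $d$ we have $\|g_h\|^2=\xi_h^{\rm T}\rho_h\xi_h\le\Phi_h$. Summing over the histories of a given pattern proves the constraint. □

Let $(SDP)$ be the moment relaxation of $(P_T)$ of degree $4d$. It maximizes $\mathcal E[T(x^1,\dots,x^d)]$ over linear functionals $\mathcal E$ on polynomials of degree at most $4d$, subject to

$$\mathcal E[1]=1,\qquad\mathcal E[p^2]\ge0,\qquad\mathcal E[p^2f]\ge0 .$$

Here $f\ge0$ runs over the constraints of $(P_T)$, and $p$ over the polynomials for which these expressions are defined.

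This semidefinite program has size $N^{O(1)}$. The ball constraints bound all moments by one. The origin satisfies every constraint of $(P_T)$ strictly, so the moments of the uniform distribution on a small cube give an interior point. Since $v(SDP)\ge\|T\|/\sqrt N$, the ellipsoid method computes a number between $v(SDP)$ and $2v(SDP)$ in polynomial time.

We present the analysis for exact data. In the bit model, take close rational approximations, rounding $\mu_{h,i}$ up and shrinking $B_h$ slightly to keep $\|B_h\|_{\rm oh}\le1$. The proof of Lemma 3.4 has slack for this, and the estimates below change only by constants.

### 3.3 The gap of the relaxation

**Proposition 3.5** *It holds that $v(SDP)\lesssim N^{-1/288}\,\|T\|^{2/3}\,v(T)^{1/3}$.*

*Proof.* Fix a feasible $\mathcal E$. If $w$ is a sum of squares, then $(p,p')\mapsto\mathcal E[wpp']$ is positive semidefinite and satisfies the Cauchy–Schwarz inequality. Each mode contributes degree at most four to the polynomials below, so $\mathcal E$ is defined on all of them.

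**Step 1: splitting one variable.** Fix $h$ of length $k-1$ and write $q=q_k$. Apply Lemma 3.2 with $s=q^4$ to the tuple $(D_{h,i}/(2\sqrt{\mu_{h,i}}))_i$, and multiply the $i$-th matrix by $2q/\sqrt{\mu_{h,i}}$. This gives vectors $a_{h,u}$ and a decomposition

$$Z_{h,i}=Z'_{h,i}+\sum_ua_{h,u}(i)M_{h,u},$$

with

$$\|Z'_h\|_{\rm sp}\le4q^{-3},\qquad\|Z'_h\|_{\rm oh}\le3q,\qquad\|a_{h,u}\|_h\le2q^5.\tag{4}$$

Put $z'_h=(\operatorname{tr}W_h^{\rm T}Z'_{h,i}W_h)_i$ and $w_{h,u}=\operatorname{tr}W_h^{\rm T}M_{h,u}W_h$. Both $w_{h,u}$ and $\|W_h\|^2-\sum_uw_{h,u}$ are sums of squares. So for every sum of squares $w$,

$$\sum_u\mathcal E[w\,w_{h,u}]\le\mathcal E[w].\tag{5}$$

Write $a_{h,u}=f_{h,u}+r_{h,u}$, where $f_{h,u}$ keeps the entries of modulus at most $q^{-11}$ and $r_{h,u}$ keeps the others. Then $|r_{h,u}(i)|\le q^{11}a_{h,u}(i)^2$. Since $\mu_{h,i}=1+q^{48}\nu_{h,i}$, we obtain

$$\|f_{h,u}\|,\ \|r_{h,u}\|\le2q^5,\qquad\|f_{h,u}\|_\infty\le q^{-11},\tag{6}$$

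$$\sum_i|r_{h,u}(i)|\le4q^{21},\qquad\sum_i\nu_{h,i}|r_{h,u}(i)|\le4q^{-27}.\tag{7}$$

We also have the polynomial identity

$$x^k=y_h+z'_h+\sum_uw_{h,u}f_{h,u}+\sum_{u,i}w_{h,u}r_{h,u}(i)\,e_i.\tag{8}$$

**Step 2: the expansion.** Start with the empty history. For $k=1,\dots,d$ in turn, substitute (8) for $x^k$ in each term, using the current history $h$ of that term. Then extend the history as follows.

| Type | Vector placed in mode $k$ | Scalar factor | New history |
|---|---|---|---|
| 0 | $y_h$ | $1$ | $h\circ$ |
| 1 | $z'_h$ | $1$ | $h*$ |
| 2 | $f_{h,u}$ | $w_{h,u}$ | $h*$ |
| 3 | $e_i$ | $w_{h,u}\,r_{h,u}(i)$ | $hi$ |

This gives

$$T(x^1,\dots,x^d)=\sum_pc_pw_pF_p,$$

where $p$ runs over the sequences of choices. Here $w_p$ is the product of the chosen $w_{h,u}$, the number $c_p$ is the product of the chosen $r_{h,u}(i)$, and $F_p$ is $T$ evaluated at the chosen vectors. Let $h(p)$ be the final history, and put $m_p=\mathcal E[w_p]\ge0$.

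There are $4^d$ sequences of types. Fix one, and restrict all sums over $p$ to it. Let $S_j$ be the set of modes of type $j$, and put $Q_j=\prod_{k\in S_j}q_k$. It suffices to bound

$$\Sigma=\sum_p|c_p|\,\big|\mathcal E[w_pF_p]\big|.$$

We use the following summation rule. Suppose that for each $k\in S_3$ there are numbers $\varphi_{h,u}(i)\ge0$ with $\sum_i\varphi_{h,u}(i)\le K_k$ for all $u$ and all $h$ of length $k-1$. Then

$$\sum_pm_p\prod_{k\in S_3}\varphi_{h,u}(i)\le\prod_{k\in S_3}K_k,\tag{9}$$

where each factor is evaluated at the choices of $p$ in mode $k$. To see this, sum over the choices from the last mode to the first. In each mode, sum over $i$ first and then apply (5) to the sum over $u$.

**Step 3: the first bound.** For a given $p$, write $y^k,z'^k,f^k$ for the chosen vectors, and $Z'^k,W^k$ for the tuple and the variable that define $z'^k$. Then

$$F_p=\Big\langle g_{h(p)},\ \bigotimes_{k\in S_1}z'^k\otimes\bigotimes_{k\in S_2}f^k\Big\rangle.$$

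By (2), $\|Z'^k\|_{\rm oh}^2\|W^k\|^4-\|z'^k\|^2$ is a sum of squares. With (4), this gives $\mathcal E[w_p\prod_{k\in S_1}\|z'^k\|^2]\lesssim Q_1^2m_p$. The Cauchy–Schwarz inequality and (6) yield

$$|\mathcal E[w_pF_p]|\lesssim Q_1Q_2^5\,m_p^{1/2}\,\mathcal E\big[w_p\|g_{h(p)}\|^2\big]^{1/2}.$$

By (6) and (9), $\sum_pm_pc_p^2\lesssim Q_3^{10}$. By (5), the terms $\mathcal E[w_p\|g_h\|^2]$ with $h(p)=h$ sum to at most $\mathcal E[\|g_h\|^2]$. All the histories $h(p)$ have the same pattern, so the last constraint of $(P_T)$ gives

$$\sum_p\mathcal E\big[w_p\|g_{h(p)}\|^2\big]\le2\|T\|^2Q_0^{-2}.$$

Applying the Cauchy–Schwarz inequality to the sum over $p$, we conclude that

$$\Sigma\lesssim\|T\|\,Q_0^{-1}Q_1Q_2^5Q_3^5.\tag{10}$$

**Step 4: a small moment tensor.** Fix $p$ and put $\mathbf y=\bigotimes_{k\in S_0}y^k$. We claim that

$$\Xi_p:=\mathcal E\Big[w_p\,\mathbf y\otimes\bigotimes_{k\in S_1}z'^k\Big]\quad\text{satisfies}\quad\|\Xi_p\|\lesssim m_pQ_1^{-1}.\tag{11}$$

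Let $\mathbf W=\bigotimes_{k\in S_1}W^k$ and $\mathbf Z=\bigotimes_{k\in S_1}Z'^k$, where empty products equal $1$. Give the span of the entries of $\mathbf W$ the inner product $\langle a,b\rangle=\mathcal E[w_pab]$, and let $\mathcal H$ be its quotient by the null space.

For each entry $\mathbf y_J$, define a symmetric operator on $\mathcal H$ by $\langle a,Y_Jb\rangle=\mathcal E[w_p\,a\,\mathbf y_Jb]$. By the Cauchy–Schwarz inequality, $Y_J$ is well defined and

$$\sum_J\|Y_Jb\|^2\le\mathcal E\big[w_p\|\mathbf y\|^2b^2\big]\le4^d\langle b,b\rangle.$$

Hence $\|Y\|_{\rm sp},\|Y\|_{\rm oh}\le2^d$. Lemma 3.1 and (4) now give $\|\mathbf Z\otimes Y\|_{\rm sp}\lesssim Q_1^{-1}$.

For each column $c$ of $\mathbf W$, put $\psi_c=\sum_ae_a\otimes\mathbf W_{ac}$, regarding $\mathbf W_{ac}$ as an element of $\mathcal H$. Then

$$(\Xi_p)_{J,I}=\sum_c\langle\psi_c,(\mathbf Z_I\otimes Y_J)\psi_c\rangle,\qquad\sum_c\|\psi_c\|^2=\mathcal E[w_p\|\mathbf W\|^2]\le m_p.$$

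Therefore $\|\Xi_p\|\le m_p\|\mathbf Z\otimes Y\|_{\rm sp}$, which proves (11).

**Step 5: two more bounds.** Let $R_p$ be the tensor $T_{h(p)}$ contracted with the vectors $f^k$, $k\in S_2$. Its entries are constants, so

$$|\mathcal E[w_pF_p]|=|\langle R_p,\Xi_p\rangle|\lesssim m_pQ_1^{-1}\|R_p\|.$$

By (6) and the definition of $\nu$,

$$\|R_p\|\lesssim Q_2^5\|T_{h(p)}\|=Q_2^5\|T\|\prod_{k\in S_3}\nu_{h,i}.$$

The second inequality in (7), together with (9), gives

$$\Sigma\lesssim\|T\|\,Q_1^{-1}Q_2^5Q_3^{-27}.\tag{12}$$

On the other hand, (1) and (6) give $\|R_p\|\le v(T)Q_2^{-11}$. The first inequality in (7), together with (9), gives

$$\Sigma\lesssim v(T)\,Q_1^{-1}Q_2^{-11}Q_3^{21}.\tag{13}$$

Multiplying (10), (12) and (13), we obtain

$$\Sigma^3\lesssim\|T\|^2v(T)\,(Q_0Q_1Q_2Q_3)^{-1}=\|T\|^2v(T)\,N^{-1/96}.$$

Taking cube roots and summing over the sequences of types completes the proof. □

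### 3.4 Multilinear forms over roots of unity and the unit circle

We can now prove the main result.

**Theorem 3.6** *For every fixed $d$ and $3\le m\le\infty$, the model $(L_m)$ admits a polynomial-time estimate with ratio $\Omega\big((n_1\cdots n_d)^{-1/2+1/288}\big)$. The same holds for a real $d$-linear form over sign vectors.*

*Proof.* For real $T\ne0$, Lemma 3.4, Proposition 3.5 and (1) give

$$v(T)\le\sqrt N\,v(SDP)\lesssim N^{1/2-1/288}v(T).$$

This yields an estimate $U(T)$ with the stated ratio. We put $U(0)=0$.

For the complex case, write $\mathcal F=T_1+\boldsymbol iT_2$ with $T_1,T_2$ real. By multilinearity, $v(L_m)$ is unchanged if $\mathbf\Omega_m$ is replaced by its convex hull, and this hull contains $\frac12\mathbb D$. Hence

$$2^{-d}v(L_\infty)\le v(L_m)\le v(L_\infty).$$

Splitting the variables into real and imaginary parts gives

$$\max\{v(T_1),v(T_2)\}\le v(L_\infty)\le2^d\big(v(T_1)+v(T_2)\big).$$

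So $U=2^d(U(T_1)+U(T_2))$ has the required properties. □

For equal dimensions the ratio is $\Omega(n^{-d/2+d/288})$. It exceeds $(\ln n/n)^{d/2-1}$ by a power of $n$ when $d\ge289$.

## 4 Complex homogeneous polynomial optimization

Let $\mathcal F$ be a symmetric tensor of order $d$ and dimension $n$, and put $H(x)=L(x,\dots,x)$. The model is

$$(H_m)\qquad\max\ \operatorname{Re}H(x)\quad\text{s.t. }x\in\mathbf\Omega_m^n.$$

A form is *square-free* if every entry of its tensor with a repeated index is zero.

**Theorem 4.1** *Suppose that $m=\infty$, or that $m\ge3$ and $H$ is square-free. Then $(H_m)$ admits a polynomial-time estimate with ratio $\Omega(n^{-d/2+d/288})$.*

*Proof.* The maximum of $\operatorname{Re}H$ over $(\operatorname{conv}\mathbf\Omega_m)^n$ equals $v(H_m)$. For $m=\infty$ this is the maximum principle. In the square-free case it holds because $H$ is affine in each coordinate. Scaling and rotating $x$ then gives $v(H_m)\ge2^{-d}\max_{\mathbb D^n}|H|$.

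The polarization formula [6, Lemma 4.1] states that

$$d!\,L(x^1,\dots,x^d)=\mathsf E\Big[\overline{\xi_1\cdots\xi_d}\;H\Big(\sum_k\xi_kx^k\Big)\Big]$$

for independent $\xi_k$ uniform on $\mathbf\Omega_\infty$. Therefore

$$2^{-d}d!\,d^{-d}\,v(L_\infty)\le v(H_m)\le v(L_\infty),$$

and Theorem 3.6 applies. □

## 5 Conjugate form optimization

Let $\mathcal F$ have order $2d$ and dimension $n$. Assume that it is symmetric in its first $d$ indices and in its last $d$ indices, and that exchanging the two groups conjugates its entries. Then $C(\bar x,x)=L(\bar x,\dots,\bar x,x,\dots,x)$ is real. The model is

$$(C_m)\qquad\max\ C(\bar x,x)\quad\text{s.t. }x\in\mathbf\Omega_m^n.$$

**Theorem 5.1** *Let $3\le m\le\infty$.*

*(1) If $C$ is convex, then $(C_m)$ admits a polynomial-time estimate with ratio $\Omega(n^{-d+d/144})$.*

*(2) If $C$ is square-free, then the range $v(C_m)-\underline v(C_m)$ can be estimated with the same ratio.*

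*Proof.* By [6, Lemma 5.1], if all $x^k\in\mathbb D^n$, then $(d!)^2L(x^1,\dots,x^{2d})$ is an average of unimodular multiples of values of $C$ on $2d\,\mathbb D^n$. So the maximum $K$ of $|C|$ over $(\operatorname{conv}\mathbf\Omega_m)^n$ satisfies $v(L_\infty)\lesssim K\le v(L_\infty)$.

A convex $C$ is nonnegative, since it is even and vanishes at $0$. It attains its maximum at an extreme point, so $v(C_m)=K$.

A square-free $C$ is real-affine in each coordinate. So its extreme values over the convex hull are $\underline v(C_m)\le0$ and $v(C_m)\ge0$, and $K\le v(C_m)-\underline v(C_m)\le2K$.

Both statements now follow from Theorem 3.6 with order $2d$. □

The exponent $d-d/144$ is smaller than the exponent $d-1$ of [4, 6] when $d\ge145$.

## References

[1] *Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement*, preprint, arXiv:2612.47141.

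[2] B. Barak, P. K. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, Proceedings of STOC, 2017.

[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, Proceedings of FOCS, 2017.

[4] T. Fu, B. Jiang, and Z. Li, *Approximation algorithms for optimization of real-valued general conjugate complex forms*, Journal of Global Optimization, 70, 99–130, 2018.

[5] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan, *New SDP roundings and certifiable approximation for cubic optimization*, Proceedings of SODA, 2024.

[6] B. Jiang, Z. Li, and S. Zhang, *Approximation methods for complex polynomial optimization*, Computational Optimization and Applications, 59, 219–248, 2014. Statement numbers refer to the manuscript of December 22, 2012.

[7] S. Khot and A. Naor, *Linear equations modulo 2 and the $L_1$ diameter of convex bodies*, SIAM Journal on Computing, 38, 1448–1463, 2008.

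[8] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM Journal on Optimization, 11, 796–817, 2001.

[9] E. H. Lieb, *Convex trace functions and the Wigner–Yanase–Dyson conjecture*, Advances in Mathematics, 11, 267–288, 1973.

[10] I. V. Oseledets, *Tensor-train decomposition*, SIAM Journal on Scientific Computing, 33, 2295–2317, 2011.

[11] G. Pisier, *The operator Hilbert space OH, complex interpolation and tensor norms*, Memoirs of the American Mathematical Society, 122 (585), 1996.

## A Proofs of the lemmas

**Proof of Lemma 3.1.** We claim no novelty for the multiplicativity principle [1], but prove the form we need.

We work with complex tensors of order three, and tensor products group corresponding modes. With $\|\cdot\|_4$ the Schatten 4-norm, define the norms

$$\varepsilon(S)=\max_{\|\psi_l\|\le1}|\langle\psi_1\otimes\psi_2\otimes\psi_3,S\rangle|,\qquad\gamma(S)=\max_{\|a_l\|_4\le1}\|(a_1\otimes a_2\otimes a_3)S\|.$$

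They satisfy $\varepsilon(S)\le\gamma(S)\le\|S\|$.

*Regularization.* Regard a test vector $\psi_l$ for $S\otimes R$ as a matrix, and suppose that $\psi_l=a_lb_l$. The Cauchy–Schwarz inequality gives

$$|\langle\psi_1\otimes\psi_2\otimes\psi_3,S\otimes R\rangle|\le\|(a_1^*\otimes a_2^*\otimes a_3^*)S\|\;\gamma(R)\prod_l\|b_l\|_4.\tag{14}$$

Splitting the singular values of $\psi_l$ evenly yields $\varepsilon(S\otimes R)\le\gamma(S)\gamma(R)$. Taking $\psi_l=a_l^*a_l$ then shows that $\varepsilon(S\otimes\bar S)=\gamma(S)^2$. It follows that $\gamma(S\otimes\bar S)=\gamma(S^{\otimes2})$ and

$$\gamma(S\otimes R)^2=\varepsilon(S\otimes\bar S\otimes R\otimes\bar R)\le\gamma(S^{\otimes2})\gamma(R^{\otimes2}).$$

Since $\gamma$ is supermultiplicative, $\Lambda(S)=\lim_t\gamma(S^{\otimes t})^{1/t}$ exists and is at least $\gamma(S)$. The last display, applied to powers, gives $\Lambda(S\otimes R)\le\Lambda(S)\Lambda(R)$. Expanding $(S+R)^{\otimes t}$ shows that $\Lambda$ is a norm. It is invariant under conjugation and does not increase when a contraction is applied to one mode.

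*Proof that $\Lambda=\gamma$.* By continuity and Alexandrov's theorem, it suffices to consider $S\ne0$ at which the convex function $\Lambda$ has a second-order expansion. Normalize $\Lambda(S)=1$. For each mode $l$ there is a Hermitian matrix $\sigma_l$ such that, for small Hermitian $H$ acting on that mode,

$$\Lambda\big((I+H)^{1/2}S\big)^2=1+\operatorname{tr}\sigma_lH+O(\|H\|^2).$$

In this proof the implied constants may depend on $S$, and on $\delta$ below. Monotonicity under contractions gives $\sigma_l\succeq0$, and homogeneity gives $\operatorname{tr}\sigma_l=1$.

Let $R_t=S^{\otimes t}\otimes\bar S^{\otimes t}$ and $e_t=\varepsilon(R_t)$, so that $\log e_t=o(t)$. Choose unit vectors $\psi_1,\psi_2,\psi_3$ attaining $e_t$. Contracting $R_t$ with two of them gives $e_t$ times the third, up to a phase. Hence $e_t\|a\psi_l\|\le\varepsilon(aR_t)\le\Lambda(aR_t)$ for every operator $a$ on mode $l$.

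Let $\omega_l$ be the partial trace of $\psi_l\psi_l^*$ over the $t$ conjugate factors. Taking $a=\bigotimes_{j=1}^t(I+H_j)^{1/2}$ gives, for small Hermitian $H_j$,

$$\operatorname{tr}\Big[\omega_l\bigotimes_{j=1}^t(I+H_j)\Big]\le e_t^{-2}\exp\sum_{j=1}^t\big(\operatorname{tr}\sigma_lH_j+O(\|H_j\|^2)\big).\tag{15}$$

Fix $\delta>0$, and put $\tau_l=\sigma_l+\delta I$ and $\gamma_\delta=\|(\tau_1^{1/4}\otimes\tau_2^{1/4}\otimes\tau_3^{1/4})S\|$. For $V\subseteq\{1,\dots,t\}$, separate the copies of $S$ indexed by $V$ from the rest of $R_t$. The rest has $\gamma\le\Lambda\le1$. So (14) with $a_l=(\tau_l^{1/4})^{\otimes V}$ gives

$$e_t\le\gamma_\delta^{|V|}\prod_l\chi_l(V)^{1/4},\qquad\chi_l(V)=\|a_l^{-1}\psi_l\|_4^4=\operatorname{tr}\big[(\omega_l\otimes\omega_l)K_l^{\otimes V}\big].\tag{16}$$

Here $K_l=(\tau_l^{-1/4})^{\otimes2}F(\tau_l^{-1/4})^{\otimes2}$, and $F$ swaps the two factors.

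Now let $V$ contain each index independently with a small probability $\eta$. Fix $l$ and drop it from the notation. Choose positive semidefinite matrices $P_x$ that sum to $I$ and span the Hermitian matrices. Write $K-I=\sum_xP_x\otimes H_x$ with $H_x$ Hermitian. By (15),

$$\begin{aligned}\mathsf E\chi(V)&=\sum_{x_1,\dots,x_t}\operatorname{tr}\Big[\omega\bigotimes_jP_{x_j}\Big]\operatorname{tr}\Big[\omega\bigotimes_j(I+\eta H_{x_j})\Big]\\&\le e_t^{-2}e^{O(\eta^2t)}\operatorname{tr}\big[\omega\,(I+H)^{\otimes t}\big],\end{aligned}$$

where $I+H=\sum_xe^{\eta\operatorname{tr}\sigma H_x}P_x$. We have $\|H\|=O(\eta)$ and

$$\operatorname{tr}\sigma H=\eta\big(\operatorname{tr}\sigma^2\tau^{-1}-1\big)+O(\eta^2)\le O(\eta^2).$$

A second use of (15) gives $\mathsf E\chi(V)\le e_t^{-4}e^{O(\eta^2t)}$.

Take logarithms and expectations in (16), and apply Jensen's inequality. This yields

$$4\log e_t\le\eta t\log\gamma_\delta+O(\eta^2t).$$

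Divide by $\eta t$, let $t\to\infty$, and then let $\eta\to0$. We get $\gamma_\delta\ge1$. Letting $\delta\to0$ gives $\gamma(S)\ge1$. Thus $\Lambda=\gamma$, and consequently

$$\varepsilon(S_1\otimes\cdots\otimes S_r)\le\prod_j\gamma(S_j).\tag{17}$$

*Application to tuples.* Regard a real tuple $A$ as a tensor of order three. For $\|a_2\|_4,\|a_3\|_4\le1$, let $G$ be the Gram matrix of the matrices $a_2A_ia_3^{\rm T}$. Hölder's inequality gives $\|G\|_{\rm op}\le2\|A\|_{\rm sp}^2$, where the factor 2 allows for complex coefficients. Equation (2) gives $\operatorname{tr}G\le\|A\|_{\rm oh}^2$. Therefore

$$\gamma(A)^2\le\max_{a_2,a_3}\|G\|\le\max_{a_2,a_3}\big(\|G\|_{\rm op}\operatorname{tr}G\big)^{1/2}\le2\|A\|_{\rm sp}\|A\|_{\rm oh}.$$

Since $\|\cdot\|_{\rm sp}\le\varepsilon$, the lemma follows from (17). □

The two remaining proofs use the Wigner–Yanase–Lieb theorem [9]: for symmetric $X$, the function $\alpha\mapsto\operatorname{tr}(\alpha^{1/2}X\alpha^{1/2}X)$ is concave on the positive semidefinite matrices.

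**Proof of Lemma 3.2.** Choose a finite set $\mathcal N$ in the unit ball such that $0\in\mathcal N$ and $\max_{u\in\mathcal N}u^{\rm T}a\ge\|a\|/2$ for all $a$. Let $M=(M_u)$ range over the families with $M_u\succeq0$ and $\sum_uM_u\preceq I$. Put $A^M_i=s\sum_uu_iM_u$ and $A'=A-A^M$.

Let $G=(G_u)$ range over the families with $G_u\succeq0$ such that $\alpha=\sum_uG_u$ has trace one. On symmetric tuples, define the semidefinite inner product $\langle A,B\rangle_\alpha=\sum_i\operatorname{tr}(\alpha^{1/2}A_i\alpha^{1/2}B_i)$. The function

$$\Psi(G,M)=s\sum_u\operatorname{tr}\big(G_uA'(u)\big)+\|A'\|_\alpha^2$$

is continuous, concave in $G$ and convex in $M$, on compact convex domains.

Given $G$, choose $M$ to minimize $\|A'\|_\alpha$. Then $\|A'\|_\alpha\le\|A\|_\alpha\le1$. The family $\tilde M_u=\alpha^{-1/2}G_u\alpha^{-1/2}$ is admissible, so the optimality of $M$ gives

$$s\sum_u\operatorname{tr}\big(G_uA'(u)\big)=\langle A',A^{\tilde M}\rangle_\alpha\le\langle A',A^M\rangle_\alpha.$$

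Hence $\Psi(G,M)\le\langle A',A\rangle_\alpha\le1$. By the minimax theorem, a single $M$ satisfies $\Psi(G,M)\le1$ for all $G$.

Take $G_u=bb^{\rm T}$ for one $u$ and a unit vector $b$. This gives $b^{\rm T}A'(u)b\le1/s$ for all $u\in\mathcal N$. So the vector $(b^{\rm T}A'_ib)_i$ has norm at most $2/s$, and $\|A'\|_{\rm sp}\le2/s$ by symmetry.

Take instead $G$ supported on $u=0$. This gives $\sum_i\operatorname{tr}(XA'_iXA'_i)\le\|X\|^2$ for all $X\succeq0$. For $X,Y\succeq0$ of norm at most one, apply it to $X+Y$ and discard two nonnegative terms. We obtain $2\sum_i\operatorname{tr}(XA'_iYA'_i)\le4$, so $\|A'\|_{\rm oh}\le\sqrt2$. □

**Proof of Lemma 3.3.** Write $\rho=\rho_h$ and $\rho'=\rho_{h\circ}$. If $\rho\xi=0$, then $\sum_i(\xi\otimes e_i)^{\rm T}\rho'(\xi\otimes e_i)=0$, so $\rho'$ annihilates each $\xi\otimes e_i$. This proves the identity on the kernel of $\rho$. On the range of $\rho$ it holds by definition.

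For $Y\succeq0$, put $X=\rho^{-1/4}Y\rho^{-1/4}$. Then

$$\Big\|\sum_iB_{h,i}YB_{h,i}^{\rm T}\Big\|^2=\operatorname{tr}\big[\rho'^{1/2}(X\otimes I)\rho'^{1/2}(X\otimes I)\big].$$

For fixed $X$, the right side is concave in $\rho'$ and invariant under signed permutations of the last mode. Averaging over these permutations replaces $\rho'$ by $\rho\otimes I/n_k$. So the right side is at most $\operatorname{tr}(\rho^{1/2}X\rho^{1/2}X)\le\|Y\|^2$.

This proves $\|B_h\|_{\rm oh}\le1$, and the triangle inequality gives $\|D_h\|_{\rm oh}\le2$. □
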